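# A Short Proof of the Kurtosis-Sign Contrast for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zarzoso, Phlypo, and Comon showed that the sum of the output cumulants of any order $r\ge3$, weighted by the signs of the source cumulants, is a contrast for whitened real mixtures of independent sources with nonzero $r$th-order cumulants. By a second argument, they showed that at even orders its maximizers group the sources by sign. This letter obtains both results from one identity, which writes the gap between the contrast and its maximum as a sum of nonnegative terms. Under the same assumptions, the identity gives the exact set of maximizers at every order $r\ge 3$, odd orders included.**

***Index Terms*—Blind source separation, contrast functions, cumulants, independent component analysis, kurtosis, permutation ambiguity.**

## I. Introduction

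Independent component analysis (ICA) recovers independent sources $\mathbf s\in\mathbb R^n$ from a mixture

$$\mathbf x=\mathbf H\mathbf s \tag{1}$$

where the unknown matrix $\mathbf H$ has full column rank. A standard method is to whiten $\mathbf x$ and then maximize a contrast function over orthogonal transforms [1]. Classical contrasts include the sum of the absolute output kurtoses [2] and, when the source kurtoses share one sign, the sum of the output kurtoses multiplied by that sign [3].

Zarzoso, Phlypo, and Comon [4] treated known but possibly different signs. Their proof has two stages. The first takes absolute values and shows that every maximizer is a signed permutation. The second restores the signs and determines, at even orders, which permutations can occur.

The present letter merges the two stages by never discarding the signs. The gap between the contrast and its maximum then has an exact expression, and both conclusions follow from the vanishing of its terms. The argument needs only the additivity and homogeneity of cumulants and the orthogonality of the transform.

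## II. The Contrast and Its Maximizers

Fix an integer $r\ge3$, with $r=4$ corresponding to kurtosis. As in [4], the sources are real and independent, with zero mean, unit variance, finite $r$th-order moments, and nonzero $r$th-order cumulants $\kappa_j$. Put $\varepsilon_j=\operatorname{sign}(\kappa_j)$, and number the sources so that $\varepsilon_j=1$ for $j\le p$ and $\varepsilon_j=-1$ for $j>p$, where $0\le p\le n$.

After whitening, the separator output is $\mathbf y=\mathbf G\mathbf s$ with $\mathbf G$ orthogonal. If $\mu_i$ denotes the standardized $r$th-order cumulant of $y_i$, the criterion of [4] is

$$\Psi_p(\mathbf y)=\sum_{i=1}^n\varepsilon_i\mu_i. \tag{2}$$

A *signed permutation* is a matrix $\mathbf P\mathbf D$, where $\mathbf P$ is a permutation and $\mathbf D$ is diagonal with diagonal entries $\pm1$. Criterion (2) is a *contrast* if $\Psi_p(\mathbf G\mathbf s)\le\Psi_p(\mathbf s)$ for all orthogonal $\mathbf G$ (domination) and equality forces $\mathbf G$ to be a signed permutation (discrimination). The next two propositions are proved in the Appendix.

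*Proposition 1:* Under the above assumptions, (2) is a contrast. Moreover, an orthogonal matrix $\mathbf G$ maximizes it if and only if

$$G_{ij}^{\,r-2}=\varepsilon_i\varepsilon_j\quad\text{whenever } G_{ij}\ne0. \tag{3}$$

*Proposition 2:* Under the same assumptions, the maximizers for even $r$ are exactly the signed permutations $\mathbf P\mathbf D$ with

$$\mathbf P=\begin{pmatrix}\mathbf P_1&\mathbf 0\\ \mathbf 0&\mathbf P_2\end{pmatrix} \tag{4}$$

where $\mathbf P_1$ and $\mathbf P_2$ are permutations of sizes $p$ and $n-p$. For odd $r$, they are exactly the matrices $\mathbf E\mathbf P\mathbf E$, where $\mathbf E=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_n)$ and $\mathbf P$ is any permutation.

*Remark:* These statements contain Propositions 1 and 2 of [4], together with the extensions to all $r\ge3$ and all even $r\ge4$, respectively, given in its appendix. The odd-order maximizers are not listed there. Although [4] words discrimination as an equivalence, what it proves is the implication used above. The converse cannot hold for all signed permutations in general, as Proposition 2 shows.

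*Remark:* Matching kurtosis signs is also the subject of the one-bit-matching results in [5] and, for local optima, [6]. Reference [7] extends the fourth-order contrast to arbitrary weights with the correct signs. These works address other questions, and their results are neither used nor reproved here.

## III. Relation to Earlier Proofs

The inequality $|t|^r\le t^2$ on $[-1,1]$ is the customary tool for cumulant contrasts, and it remains the basis of the present proof. It underlies the bound on the sum of absolute kurtoses [2], [8, Theorem 2(ii)] and the single-output bound recently presented in [9, Proposition 3.26]. Those criteria ignore cumulant signs, so they do not yield the grouping (4).

The closest argument is that of [4]. It applies the triangle inequality and deduces that

$$U=\sum_{i,j}|\kappa_j|\left(G_{ij}^2-|G_{ij}|^r\right) \tag{5}$$

vanishes at a maximizer. But $U$ is only a lower bound on the gap $\Delta=\Psi_p(\mathbf s)-\Psi_p(\mathbf y)$, and it vanishes at every signed permutation. To obtain (4), the authors therefore return to the equality case, form a second sum of nonnegative terms, split the resulting equations at index $p$, and eliminate each off-diagonal block using the column sums of $\mathbf P$.

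The change made here is to replace $|G_{ij}|^r$ in (5) by $\varepsilon_i\varepsilon_jG_{ij}^r$. The terms stay nonnegative, and their sum becomes exactly $\Delta$. This removes the triangle inequality, the second sum, and the block computation. It also makes the equality condition sufficient as well as necessary.

## IV. A Two-Source Example

Take $n=2$, $r=4$, and $\kappa_1>0>\kappa_2$. Let $\mathbf G$ be the rotation through an angle $\theta$, and put $K=|\kappa_1|+|\kappa_2|$. Then $\Psi_p(\mathbf y)=K(\cos^4\theta-\sin^4\theta)=K\cos2\theta$, so

$$\Delta=2K\sin^2\theta,\qquad U=2K\sin^2\theta\cos^2\theta.$$

At $\theta=\pi/2$, the sources are separated but interchanged. The unsigned sum $U$ is zero there, although the contrast is at its minimum. The second stage of [4] serves to exclude such points, whereas the exact gap excludes them directly.

## V. Conclusions

For whitened real mixtures of independent sources with nonzero cumulants of order $r\ge3$, one identity proves the contrast property of [4] and identifies all global maximizers. At even orders, the prior signs restrict the ordering of the outputs and leave their polarities free. At odd orders, they fix the polarities and leave the ordering free.

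## Appendix

*Proof of Proposition 1:* The rows of $\mathbf G$ have unit norm, so each $y_i$ has unit variance. Cumulants of order $r$ add over independent variables and are homogeneous of degree $r$, so $\mu_i=\sum_jG_{ij}^r\kappa_j$. The columns of $\mathbf G$ also have unit norm, so $\Psi_p(\mathbf s)=\sum_j|\kappa_j|=\sum_{i,j}|\kappa_j|G_{ij}^2$. With $\kappa_j=\varepsilon_j|\kappa_j|$, subtraction gives

$$\Psi_p(\mathbf s)-\Psi_p(\mathbf y)=\sum_{i,j}|\kappa_j|\,G_{ij}^2\left(1-\varepsilon_i\varepsilon_jG_{ij}^{\,r-2}\right). \tag{6}$$

Every term is nonnegative because $|G_{ij}|\le1$, which proves domination. Since no $\kappa_j$ is zero, the sum vanishes exactly when (3) holds. In that case, as $r\ge3$, every nonzero entry of $\mathbf G$ is $\pm1$. Each row and column, having unit norm, then contains exactly one such entry, so $\mathbf G$ is a signed permutation. ∎

*Proof of Proposition 2:* The maximizers are the signed permutations satisfying (3). For an entry $G_{ij}=\pm1$, that condition reads $\varepsilon_i=\varepsilon_j$ if $r$ is even, which is the block form (4). If $r$ is odd, it reads $G_{ij}=\varepsilon_i\varepsilon_j$, which is the form $\mathbf E\mathbf P\mathbf E$. ∎

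## References

[1] P. Comon, "Independent component analysis, a new concept?," *Signal Process.*, vol. 36, no. 3, pp. 287–314, 1994.

[2] E. Moreau and O. Macchi, "High-order contrasts for self-adaptive source separation," *Int. J. Adapt. Control Signal Process.*, vol. 10, no. 1, pp. 19–46, 1996.

[3] P. Comon and E. Moreau, "Improved contrast dedicated to blind separation in communications," in *Proc. ICASSP-97*, Munich, Germany, 1997, pp. 3453–3456.

[4] V. Zarzoso, R. Phlypo, and P. Comon, "A contrast for independent component analysis with priors on the source kurtosis signs," *IEEE Signal Process. Lett.*, vol. 15, 2008, doi: 10.1109/LSP.2008.919845.

[5] Z.-Y. Liu, K.-C. Chiu, and L. Xu, "One-bit-matching conjecture for independent component analysis," *Neural Comput.*, vol. 16, no. 2, pp. 383–399, 2004.

[6] L. Xu, "One-bit-matching theorem for ICA, convex-concave programming on polyhedral set, and distribution approximation for combinatorics," *Neural Comput.*, vol. 19, 2007.

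[7] V. Zarzoso, P. Comon, and R. Phlypo, "A contrast function for independent component analysis without permutation ambiguity," *IEEE Trans. Neural Netw.*, vol. 21, no. 5, 2010.

[8] J. Miettinen, S. Taskinen, K. Nordhausen, and H. Oja, "Fourth moments and independent component analysis," *Statist. Sci.*, vol. 30, no. 3, pp. 372–390, 2015.

[9] P. Forré, "Foundations of independent component analysis," arXiv:2608.13229, 2026.
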